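\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,fullpage}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb R}

\title{Why Does Locally Linear Recourse Need a Simple Vertex?\\ A Direct Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The convergence guarantee for linear decision rules in two-stage sample robust optimization assumes that a feasible affine policy exists near each vertex of the support. \citet{dai2026} proved that pointwise feasibility implies this assumption for all recourse systems exactly when the support is a simple polyhedron. Their proof of necessity uses dual cones, Riesz interpolation, and Yudin's theorem. We replace it by a five-line argument about one explicit system, which asks for nonnegative weights expressing the uncertain vector in the edge directions at a vertex. The slope of any locally affine solution is a left inverse of the matrix of edge directions, so the vertex must be simple. The resulting proof of the characterization is self-contained, uses no duality, and covers unbounded and lower-dimensional supports. A separate short argument recovers counterexamples with one variable and four constraints.
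\end{abstract}

\section{Introduction}

In a two-stage stochastic linear program, one decision is taken before a random vector is observed and another afterwards. Often the distribution is known only through samples and a polyhedral support. For this setting, \citet{bertsimas2022} proposed a multi-policy approximation that uses a separate affine recourse policy near each sample. Their convergence theorem assumes that feasible affine policies exist locally throughout the support, and they asked whether pointwise feasibility already ensures this.

\citet{dai2026} settled the question. Call a vertex \emph{simple} if the number of edges through it equals the dimension of the support. Their main theorem says that every pointwise feasible system has a feasible affine policy near a given vertex if and only if that vertex is simple. Sufficiency comes from the interpolation argument of \citet{bertsimas2012}. Necessity is the harder half. Dai and Ho translate it into the failure of Riesz interpolation for the dual of the tangent cone. They then combine three results on ordered vector spaces from \citet{aliprantis2007}, ending with Yudin's theorem, and transfer simpliciality between the cone and its dual.

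Other work offers alternative routes to necessity. \citet[Theorem~2]{leclere2026} determines when affine rules are exact for all right-hand sides on a compact convex set. Applied with zero costs to a cross-section of the tangent cone, his theorem also yields a counterexample. Its proof uses a duality for affine rules and the theorem of \citet{aubrun2021} on tensor products of cones. The order theory can also be made elementary, as in \citet{delvalle2012} or in the refinement argument of \citet{namioka1969} presented by \citet[Lemma~10]{leclere2026}. Each of these routes still converts the feasibility question into an abstract property of cones, and then needs a theorem saying that only simplicial cones have that property.

We avoid both steps by choosing a different recourse system. Put the vertex at the origin, let the columns of $\bm V$ be its edge directions, and consider
\[
\bm V\bm y=\bm\xi,\qquad \bm y\ge\bm 0 .
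\]
This system is solvable throughout the support. Along the $j$-th edge, only the $j$-th variable can be nonzero. The slope $\bm Y$ of a locally affine solution therefore satisfies $\bm Y\bm V=\bm I$, and so the edge directions are linearly independent.

The geometry behind this observation is known. It is the conic version of the familiar fact that only simplices have nonnegative affine barycentric coordinates. In the theory of cones, it corresponds to the fact that the identity map of a proper cone factors positively through an orthant only if the cone is simplicial; see \citet{barker1975} and \citet{debruyn2020}. The refinement argument above also ends by using that a point on an extreme ray decomposes only along that ray. We invoke none of these results. Our point is that the factorization problem is itself a recourse system, so nothing needs to be translated.

This paper makes two contributions.
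\begin{enumerate}
\item We prove the characterization of Dai and Ho in full generality from a single textbook fact: a polyhedron lies in the cone generated by the edges at any of its vertices. A proof of that fact is included. The simplification is in necessity; for sufficiency we keep the known interpolation.
\item The counterexamples in the original proof have one variable and four constraints, although the theorem does not claim this. We recover this feature by a short extremal argument, which the characterization itself does not need.
\end{enumerate}

Section~\ref{sec:prelim} recalls the model and the two notions of feasibility. Section~\ref{sec:main} presents the characterization and a small example, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{app} contains the proofs.

\medskip
\noindent\textbf{Notation.} Inequalities between vectors hold entrywise. We write $\bm e_j$ for the $j$-th unit vector, $\bm I$ and $\bm O$ for identity and zero matrices, and $[L]=\{1,\dots,L\}$. A \emph{face} of a polyhedron is the set of minimizers of a linear function over it. \emph{Vertices} and \emph{edges} are the faces of dimension zero and one; edges may be unbounded. A polyhedron is \emph{pointed} if it has a vertex, and a pointed polyhedron is \emph{simple} if all its vertices are.

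\section{Preliminaries and the Feasibility Question}\label{sec:prelim}

Let $\tilde{\bm\xi}$ be a random vector in a pointed polyhedron $\Xi\subseteq\R^d$, and consider
\begin{equation}\label{eq:twostage}
v^\star=\min_{\bm x\in\R^n}\ \bm c^\top\bm x+\mathbb E\,Q(\bm x,\tilde{\bm\xi}),
\qquad
Q(\bm x,\bm\xi)=\min_{\bm y\in\R^r}\{\bm q^\top\bm y:\ \bm T\bm x+\bm W\bm y+\bm H\bm\xi\ge\bm h_0\}.
\end{equation}
Given $N$ independent samples, let $\mathcal U_N^i$ be the set of points of $\Xi$ within distance $\epsilon_N$ of the $i$-th sample. The multi-policy approximation minimizes
\[
\bm c^\top\bm x+\frac1N\sum_{i=1}^N\ \sup_{\bm\xi\in\mathcal U_N^i}\bm q^\top\bm y^i(\bm\xi)
\]
over $\bm x$ and affine maps $\bm y^i(\cdot)$ that satisfy the second-stage constraints on $\mathcal U_N^i$. The following guarantee motivates the question, but our proofs do not use it. We label its hypotheses as \citet{dai2026} do.

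\begin{theorem}[\citealp{bertsimas2022}, Theorem 2 and Lemma 1]\label{thm:bss}
Suppose the following.
\begin{itemize}
\item[\textup{A1.}] $\epsilon_N\to0$.
\item[\textup{A2.}] Both $v^\star$ and $\mathbb E\|\tilde{\bm\xi}\|$ are finite.
\item[\textup{A3.}] Problem \eqref{eq:twostage} has a nonempty bounded set of minimizers.
\item[\textup{A4a.}] Some $\bm x$ satisfies $Q(\bm x,\bm\xi)<\infty$ for all $\bm\xi\in\Xi$.
\item[\textup{A4b.}] For this $\bm x$, each vertex has a neighborhood in $\Xi$ on which some affine policy satisfies the second-stage constraints.
\end{itemize}
Then, almost surely, the optimal values of the approximation converge to $v^\star$, and every accumulation point of its optimal first-stage decisions solves \eqref{eq:twostage}.
\end{theorem}

For fixed $\bm x$, put $\bm b=\bm h_0-\bm T\bm x$. The second-stage constraints then form the \emph{recourse system}
\begin{equation}\label{eq:sys}
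\bm W\bm y+\bm H\bm\xi\ge\bm b .
\end{equation}

\begin{definition}[\citealp{dai2026}]
System \eqref{eq:sys} is \emph{globally feasible} on $\Xi$ if it has a solution $\bm y$ for each $\bm\xi\in\Xi$. It is \emph{locally linear feasible} at a vertex $\bm\zeta_0$ if some affine map $\bm y(\bm\xi)=\bm y_0+\bm Y\bm\xi$ solves it for all $\bm\xi\in\Xi$ sufficiently close to $\bm\zeta_0$.
\end{definition}

Thus A4a asks for the first property, and A4b asks for the second at every vertex. The question is for which supports the first always implies the second.

\section{The Characterization via Edge Coordinates}\label{sec:main}

Fix a vertex $\bm\zeta_0$ of $\Xi$. Translating $\Xi$ only changes $\bm b$ in \eqref{eq:sys}, so we take $\bm\zeta_0=\bm0$. Let $E_1,\dots,E_L$ be the edges through $\bm0$, choose a nonzero point $\bm v_j\in E_j$ on each, and set $\bm V=[\bm v_1,\dots,\bm v_L]$. Both directions rest on the following standard fact.

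\begin{lemma}\label{lem:edges}
Every point of $\Xi$ is a nonnegative combination of $\bm v_1,\dots,\bm v_L$.
\end{lemma}

In particular, $\operatorname{rank}\bm V=\dim\Xi$. Since simpleness means $L=\dim\Xi$, we obtain
\begin{equation}\label{eq:simple}
\bm\zeta_0\text{ is simple}
\iff \bm v_1,\dots,\bm v_L\text{ are linearly independent}
\iff \bm V\text{ has a left inverse}.
\end{equation}

\subsection{Sufficiency: Interpolating at a Simple Vertex}

\begin{theorem}[\citealp{dai2026}, Theorem 2]\label{thm:suff}
If $\bm\zeta_0$ is simple, then every system that is globally feasible on $\Xi$ is locally linear feasible at $\bm\zeta_0$.
\end{theorem}

As in \citet{bertsimas2012} and \citet{dai2026}, the policy interpolates solutions at $\bm0,\bm v_1,\dots,\bm v_L$. Taking the weights from a left inverse of $\bm V$ removes the need for a separate lower-dimensional case.

\subsection{A Counterexample on the Square Pyramid}

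The obstruction is already visible at a vertex with four edges in dimension three.

\begin{proposition}\label{prop:pyramid}
Let $\Xi=\{\bm\xi\in\R^3: 0\le\xi_1\le\xi_3,\ 0\le\xi_2\le\xi_3,\ \xi_3\le1\}$. The system
\begin{equation}\label{eq:pyramid}
y\ge0,\qquad \xi_1-y\ge0,\qquad \xi_2-y\ge0,\qquad \xi_3-\xi_1-\xi_2+y\ge0
\end{equation}
is globally feasible on $\Xi$ and is not locally linear feasible at $\bm0$.
\end{proposition}

On the base $\xi_3=1$, these are the inequalities of \citet{mccormick1976} for the product $\xi_1\xi_2$. Example~2 of \citet{bertsimas2022} is a related planar system with no global affine policy. Passing from a square to a pyramid places a scaled copy of the obstruction in every neighborhood of the apex.

The four left-hand sides in \eqref{eq:pyramid} are the weights in a representation of $\bm\xi$ by the edge directions $(1,1,1)$, $(1,0,1)$, $(0,1,1)$, and $(0,0,1)$. Read in this way, the example extends to every vertex.

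\subsection{Necessity and the Full Equivalence}

Define the \emph{edge system} at $\bm\zeta_0=\bm0$ by
\begin{equation}\label{eq:edge}
\bm V\bm y=\bm\xi,\qquad \bm y\ge\bm0 .
\end{equation}
It is the recourse system with
\[
\bm W=\begin{bmatrix}\bm V\\-\bm V\\\bm I\end{bmatrix},\qquad
\bm H=\begin{bmatrix}-\bm I\\\bm I\\\bm O\end{bmatrix},\qquad \bm b=\bm0 .
\]
The next result gives Theorem~3 of \citet{dai2026} with an explicit counterexample.

\begin{theorem}\label{thm:nec}
The edge system is globally feasible on $\Xi$. If it is locally linear feasible at $\bm\zeta_0$, then $\bm\zeta_0$ is simple.
\end{theorem}

Theorems~\ref{thm:suff} and~\ref{thm:nec} together yield the characterization.

\begin{corollary}[\citealp{dai2026}, Corollary 3]\label{cor:main}
For a pointed polyhedron $\Xi$, the following are equivalent.
\begin{itemize}
\item[(i)] A4a implies A4b in every problem \eqref{eq:twostage} on $\Xi$.
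\item[(ii)] Global feasibility on $\Xi$ implies locally linear feasibility at all vertices, for every system \eqref{eq:sys}.
\item[(iii)] $\Xi$ is simple.
\end{itemize}
\end{corollary}

\begin{proof}
Theorem~\ref{thm:suff} gives (iii)$\Rightarrow$(ii), and setting $\bm b=\bm h_0-\bm T\bm x$ gives (ii)$\Rightarrow$(i). Suppose (iii) fails. Take the edge system at a non-simple vertex, add a scalar first-stage variable with the constraints $0\le x\le0$, and set all costs to zero. By Theorem~\ref{thm:nec}, this problem satisfies A4a and violates A4b, so (i) fails.
\end{proof}

The problem just constructed has value $0$ and the unique minimizer $x=0$. It therefore also satisfies A2 and A3 under every distribution on $\Xi$ with finite mean, as the question of \citet{bertsimas2022} requires.

The edge system has one variable per edge. A little more work matches the size of the counterexamples of Dai and Ho.

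\begin{proposition}\label{prop:scalar}
If $\bm\zeta_0$ is not simple, then some system with $\bm W=(1,1,-1,-1)^\top$ is globally feasible on $\Xi$ and is not locally linear feasible at $\bm\zeta_0$.
\end{proposition}

The form of this system, with two lower and two upper bounds, is theirs and comes from Riesz interpolation. They obtain suitable bounds from the structure theory of ordered spaces, whereas we construct them directly.

\section{Conclusion and Future Work}\label{sec:conclusion}

Both halves of the theorem of Dai and Ho reduce to the existence of a left inverse of the edge matrix. A left inverse gives a local affine policy for every globally feasible system, and a local affine policy for the edge system gives a left inverse. The necessity argument depends on the freedom to choose the recourse system. It would be useful to find equally explicit test systems within restricted families, such as the network lot-sizing models studied by \citet{dai2026}.

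\appendix
\section{Proofs for Section~\ref{sec:main}}\label{app}

We keep the notation of Section~\ref{sec:main}. If $\Xi$ is a single point, its vertex is simple and constant policies suffice, so we assume $\dim\Xi\ge1$.

\subsection{Proofs of the Edge Lemma and of Sufficiency}

\begin{proof}[Proof of Lemma~\ref{lem:edges}]
This is the usual ratio-test argument. In a description of $\Xi$ by inequalities, let $\bm A\bm\xi\ge\bm0$ be those that are tight at $\bm0$. The cone $K=\{\bm\xi:\bm A\bm\xi\ge\bm0\}$ contains $\Xi$ and agrees with it near $\bm0$. For $\bm\xi\in K$, put $S(\bm\xi)=\{i:(\bm A\bm\xi)_i>0\}$. This set is nonempty when $\bm\xi\ne\bm0$, since otherwise $\pm t\bm\xi\in\Xi$ for small $t$ and $\bm0$ would not be a vertex. If $\bm\xi,\bm w\in K$ are nonzero and $S(\bm w)\subseteq S(\bm\xi)$, then $t=\min_{i\in S(\bm w)}(\bm A\bm\xi)_i/(\bm A\bm w)_i$ satisfies
\begin{equation}\label{eq:ratio}
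t>0,\qquad \bm\xi-t\bm w\in K,\qquad S(\bm\xi-t\bm w)\subsetneq S(\bm\xi).
\end{equation}

Given a nonzero $\bm\xi\in K$, choose a nonzero $\bm u\in K$ with $S(\bm u)\subseteq S(\bm\xi)$ and $|S(\bm u)|$ as small as possible. For any nonzero $\bm w\in K$ with $S(\bm w)\subseteq S(\bm u)$, applying \eqref{eq:ratio} to $\bm u,\bm w$ gives $\bm u-t\bm w=\bm0$ by minimality. Hence the linear function $\bm w\mapsto\sum_{i\notin S(\bm u)}(\bm A\bm w)_i$, which is nonnegative on $K$, vanishes there exactly on the ray through $\bm u$. Its zero set in $\Xi$ is thus an edge through $\bm0$, so $\bm u$ is a positive multiple of some $\bm v_j$. Now apply \eqref{eq:ratio} to $\bm\xi,\bm u$ and use induction on $|S(\bm\xi)|$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:suff}]
By \eqref{eq:simple}, there is a matrix $\bm U$ with $\bm U\bm V=\bm I$. Choose solutions $\bm y^0,\bm y^1,\dots,\bm y^L$ of \eqref{eq:sys} at $\bm0,\bm v_1,\dots,\bm v_L$, and define the affine map
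\[
\bm y(\bm\xi)=\bm y^0+\sum_{j=1}^L(\bm U\bm\xi)_j\,(\bm y^j-\bm y^0).
\]
By Lemma~\ref{lem:edges}, any $\bm\xi\in\Xi$ equals $\bm V\bm\lambda$ for some $\bm\lambda\ge\bm0$, and then $\bm\lambda=\bm U\bm\xi$. For $\bm\xi$ close to $\bm0$, we therefore have $\sum_j\lambda_j\le1$. So $(\bm\xi,\bm y(\bm\xi))$ is a convex combination of $(\bm0,\bm y^0)$ and the pairs $(\bm v_j,\bm y^j)$, and it satisfies \eqref{eq:sys}.
\end{proof}

\subsection{Proof for the Square Pyramid}

\begin{proof}[Proof of Proposition~\ref{prop:pyramid}]
The choice $y=\min\{\xi_1,\xi_2\}$ is feasible on $\Xi$. For $0<t\le1$, the system forces $y=t$ at $(t,t,t)$ and $y=0$ at $(0,0,t)$, $(t,0,t)$, and $(0,t,t)$. The first two points have the same midpoint as the last two. An affine policy feasible at all four would equal both $t/2$ and $0$ at that midpoint. Since $t$ can be arbitrarily small, no affine policy is feasible near $\bm0$.
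\end{proof}

\subsection{Proofs of Necessity and of Its Scalar Version}

By the definition of a face, $E_j$ is the zero set in $\Xi$ of a linear function $g_j$ that is nonnegative on $\Xi$. Since $E_j$ is one-dimensional, it equals $\Xi\cap\R\bm v_j$, so distinct edges $E_i$ and $E_j$ share only the origin. After scaling $g_j$, we have
\begin{equation}\label{eq:expose}
g_j(\bm v_j)=0,\qquad g_j(\bm v_i)\ge1\quad\text{for all }i\ne j .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:nec}]
Global feasibility is Lemma~\ref{lem:edges}. Let $\bm y$ solve \eqref{eq:edge} at $\bm\xi=t\bm v_j$. Applying $g_j$ gives $\sum_{i\ne j}y_i\,g_j(\bm v_i)=0$, so $y_i=0$ for $i\ne j$, and hence $\bm y=t\bm e_j$. If the policy $\bm y_0+\bm Y\bm\xi$ is feasible near $\bm0$ in $\Xi$, it follows that $\bm y_0+t\bm Y\bm v_j=t\bm e_j$ for every $j$ and all small $t\ge0$. Thus $\bm Y\bm V=\bm I$, and the vertex is simple by \eqref{eq:simple}.
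\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:scalar}]
By \eqref{eq:simple}, we may number the edges so that $\bm v_1$ lies in the span of $\bm v_2,\dots,\bm v_L$. Consider the linear functions that are nonnegative at every $\bm v_i$ and positive at $\bm v_1$; the function $g_2$ is one. Among them, choose $f$ vanishing at as many $\bm v_i$ as possible, and scale it so that $f(\bm v_i)\le1$ for all $i\in[L]$. Since $\bm v_1$ lies in the span of the other directions, $f(\bm v_k)>0$ for some $k\ne1$. Take the system
\[
y\ge0,\qquad y\ge f(\bm\xi)-g_1(\bm\xi),\qquad y\le f(\bm\xi),\qquad y\le g_k(\bm\xi).
\]
By \eqref{eq:expose}, it is solved by $y=f(\bm v_1)$ at $\bm v_1$ and by $y=0$ at every other $\bm v_i$. It is homogeneous in $(\bm\xi,y)$, so it is globally feasible by Lemma~\ref{lem:edges}.

Suppose an affine policy $y(\cdot)$ is feasible near $\bm0$. The constraints at $\bm0$ force $y(\bm0)=0$. So $y(\cdot)$ is linear and, by homogeneity, feasible at every $\bm v_i$. The lower bounds make it nonnegative at every $\bm v_i$ and positive at $\bm v_1$. The upper bounds make it vanish at each $\bm v_i$ where $f$ vanishes, and also at $\bm v_k$. This contradicts the choice of $f$.
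\end{proof}

\end{document}
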